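\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\DB}{\nabla^{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title{A coupling proof for quadratic Hamilton Jacobi Bellman equations
in Hilbert spaces with commuting drift and covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Masiero on Hamilton Jacobi Bellman
equations for an Ornstein-Uhlenbeck process in a Hilbert space. If the drift
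and the covariance commute, the Hamiltonian is locally Lipschitz with quadratic
growth, and the final condition and running cost are bounded and continuous,
then there is a unique mild solution. The main step is a gradient estimate that
does not depend on the Hamiltonian. The proof also covers growth of order $p<3$,
and of any order $p$ if the final condition is uniformly continuous. When $p>2$
and the final condition is not Lipschitz, the time integral in the mild formula
is understood as an improper integral.
\end{abstract}

\section{Introduction}

This paper concerns the semilinear Kolmogorov equation
\begin{equation}\label{hjb}
\left\{\begin{array}{l}
\dfrac{\partial v}{\partial t}(t,x)+\mathcal Lv(t,x)
+\psi\big(\nabla v(t,x)\sqrt Q\big)+l(x)=0,\qquad t\in[0,T),\ x\in H,\\[6pt]
v(T,x)=\phi(x),
\end{array}\right.
\end{equation}
in a Hilbert space $H$. Here
$\mathcal Lf=\frac12\operatorname{Tr}(Q\nabla^2f)+\ip{Ax}{\nabla f}$ is the
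formal generator of the Ornstein-Uhlenbeck process
\[
dX_s=AX_s\,ds+\sqrt Q\,dW_s .
\]
The operators $A$ and $\sqrt Q$ commute, and $Q$ may be degenerate. The
functions $\phi$ and $l$ are bounded and continuous. The Hamiltonian $\psi$ has
growth of order $p\ge2$, in the sense that its Lipschitz constant on the ball
of radius $r$ is $O(1+r^{p-1})$.

The main theorem of Masiero \cite[Theorem 4.3]{M12} says that in the quadratic
case $p=2$ equation \eqref{hjb} has a unique mild solution, and that its
$\sqrt Q$-gradient is $O((T-t)^{-1/2})$. Our aim is to prove this by elementary
means. The proof in \cite{M12} starts from the existence theory for quadratic
backward stochastic differential equations (BSDEs) \cite{Kob} and from their
differentiability in the initial point \cite{BC}. It then combines BMO
estimates with an argument of \cite{DHB,Ri}, and removes the smoothness of
$\phi$ by inf-sup convolution. Differentiated quadratic BSDEs are also the basis
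of the later results of \cite{M15,ABM} for other forward equations.
Superquadratic Hamiltonians with Lipschitz or locally Lipschitz final conditions
are studied in \cite{Go,M12,MR14}. Less regular final conditions are treated in
finite dimension in \cite{DHB,MR13}, under convexity or a related condition on
the Hamiltonian.

We use no existence, differentiability or BMO theory for BSDEs, and every change
of measure below has a bounded drift. The proof rests on the estimate
\begin{equation}\label{intro-est}
|\nabla v(t,x)\sqrt Q|\le
\frac{2M\|\phi\|_\infty}{\sqrt{T-t}}+4M\|l\|_\infty\sqrt{T-t},
\qquad M=\sup_{s\le T}\|e^{sA}\|,
\end{equation}
which we first prove for globally Lipschitz $\psi$. We couple two copies of $X$
by splitting the noise into two independent parts. The first is one
dimensional, and it is reflected until the copies meet. The second is common to
both copies, and a Girsanov transformation of it cancels the Hamiltonian. This
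transformation leaves the law of the meeting time unchanged, which is why $\psi$
does not appear in \eqref{intro-est}. We can therefore truncate $\psi$. One
comparison estimate then gives both existence and uniqueness.

Coupling by reflection goes back to Lindvall and Rogers \cite{LR}, and
reflecting only part of the noise is an idea used by Priola and Wang \cite{PW}.
Its analytic counterpart is the doubling of variables \cite{IL,AC,PP}, in which
a term depending only on the gradient cancels at the maximum point. Estimates of
the form \eqref{intro-est} are thus familiar in $\R^d$; see especially Porretta
and Priola \cite{PP}. Also in $\R^d$, Conforti \cite{Co} applies reflection to
controlled diffusions, and Song \cite{So} combines a different coupling with the
usual Girsanov linearization of a BSDE. Song's constants depend on the Lipschitz
constant of the generator. What we add is to let only the unreflected noise
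carry the change of measure. This makes the cancellation available for mild
solutions in infinite dimension.

The same proof gives more than the quadratic theorem. It needs no
differentiability of $\psi$, and it applies whenever $p<3$ or $\phi$ is
uniformly continuous. The integral in the mild formula converges absolutely if
$p=2$ or $\phi$ is Lipschitz, and is otherwise understood as an improper
integral. In particular we recover the superquadratic result of \cite{M12} for
commuting operators. In \cite[Theorem 3.11]{M12} that result is stated under a
weaker smoothing assumption on the transition semigroup. We do not treat this
variant, and assume commutation throughout.

Section \ref{sec:pre} collects the facts we need about the Ornstein-Uhlenbeck
process. Section \ref{sec:lip} proves \eqref{intro-est} and constructs solutions
for Lipschitz $\phi$. Section \ref{sec:cont} proves the main theorem, and
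Section \ref{sec:heat} checks its hypotheses for a heat equation.

\section{Preliminaries on the Ornstein-Uhlenbeck process}\label{sec:pre}

Let $H$ be a real separable Hilbert space, identified with its dual, and let $W$
be a cylindrical Wiener process in $H$ on a filtered probability space. We fix
$T>0$ and write $B=\sqrt Q$.

\begin{hypothesis}\label{hypA}
The operator $A$ generates a strongly continuous semigroup on $H$, and $Q$ is
bounded, selfadjoint and nonnegative. Moreover:
\begin{enumerate}
\item $Q_t=\int_0^te^{sA}Qe^{sA^*}ds$ is of trace class for $t\le T$;
\item $A$ and $B$ commute, that is, $e^{tA}B=Be^{tA}$ for $t\ge0$.
\end{enumerate}
\end{hypothesis}

This hypothesis is in force throughout the paper. Set
$M=\sup_{s\le T}\|e^{sA}\|$ and
\[
X^{t,x}_s=e^{(s-t)A}x+\int_t^se^{(s-r)A}B\,dW_r,\qquad
P_tg(x)=\E\,g(X^{0,x}_t).
\]
The process $X^{t,x}_s$ is mean square continuous in $(s,x)$, and we use a
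predictable version of it. A function $f$ is \emph{$B$-differentiable} if for
every $x$ there is $\DB f(x)\in H$ such that
\[
\frac{d}{d\varepsilon}f(x+\varepsilon Bh)\Big|_{\varepsilon=0}
=\ip{\DB f(x)}{h},\qquad h\in H.
\]
This is the meaning of $\nabla v\sqrt Q$ in \eqref{hjb}.

We use basic stochastic calculus as in \cite{DZ}, including Girsanov's theorem
in the following form. If $b$ is a bounded predictable process in $H$, then
$W^b=W-\int_0^\cdot b_s\,ds$ is a cylindrical Wiener process under the
probability
\[
\P^b=\exp\Big(\int_0^T\ip{b_s}{dW_s}-\frac12\int_0^T|b_s|^2ds\Big)\,\P .
\]
Expectation under $\P^b$ is written $\E^b$. The first lemma contains the Bismut
and Clark formulas for $X$. They are classical, and we include their proofs.

\begin{lemma}\label{lem:lin}
Let $g:H\to\R$ be bounded and Borel, let $0<t\le T$, and write $X=X^{0,x}$.
\begin{enumerate}
\item[(i)] $P_tg$ is $B$-differentiable, and
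$|\DB P_tg(x)|\le Mt^{-1/2}\big(P_t[g^2](x)\big)^{1/2}$.
\item[(ii)] Almost surely,
$g(X_t)=P_tg(x)+\int_0^t\ip{\DB P_{t-r}g(X_r)}{dW_r}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By commutation, $e^{tA}Bh=t^{-1}\int_0^te^{(t-r)A}Be^{rA}h\,dr$. Hence
$P_tg(x+\varepsilon Bh)=\E^bg(X_t)$ for
$b_r=\varepsilon t^{-1}e^{rA}h\,1_{r\le t}$. Set
$I_t(h)=\int_0^t\ip{e^{rA}h}{dW_r}$. Differentiating the density at
$\varepsilon=0$ gives
\begin{equation}\label{bismut}
\ip{\DB P_tg(x)}{h}=t^{-1}\E[g(X_t)I_t(h)]=t^{-1}\E[g(X_t)I_T(h)].
\end{equation}
Since $\E I_t(h)^2\le M^2t|h|^2$, the bound follows from the Cauchy-Schwarz
inequality.

(ii) If $g=e^{i\ip{\xi}{\cdot}}$, then
\[
P_{t-r}g(X_r)=\exp\Big(i\ip{\xi}{e^{tA}x}
+i\int_0^r\ip{Be^{(t-u)A^*}\xi}{dW_u}-\tfrac12\ip{Q_{t-r}\xi}{\xi}\Big),
\]
and (ii) is It\^o's formula for this exponential martingale. In general, choose
real trigonometric polynomials $g_n\to g$ in $L^2(\mu)$, where $\mu$ is the law
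of $X_t$. The corresponding integrands converge in $L^2(\Omega\times[0,t])$ by
the It\^o isometry. Their limit is $\DB P_{t-r}g(X_r)$, because for each $r<t$
part (i) and the Markov property give
\[
\E|\DB P_{t-r}[g_n-g](X_r)|^2\le M^2(t-r)^{-1}\|g_n-g\|_{L^2(\mu)}^2\to0.
\qedhere
\]
\end{proof}

The second lemma will allow us to work with data that are not uniformly
continuous.

\begin{lemma}\label{lem:tight}
Let $K_0\subset H$ be compact, $q>1$ and $C,\varepsilon>0$. There is a compact
set $K\subset H$ such that $\P^b(X^{t,x}_S\notin K)\le\varepsilon$ whenever
$0\le t\le S\le T$, $x\in K_0$, and $b$ is bounded and predictable with
$\E^b\int_t^S|b_s|^qds\le C$.
\end{lemma}

\begin{proof}
Write
\[
X_S^{t,x}=e^{(S-t)A}x+\int_t^Se^{(S-s)A}B\,dW^b_s+\int_t^Se^{(S-s)A}Bb_s\,ds.
\]
The first term lies in the compact set $\{e^{rA}y:r\le T,\ y\in K_0\}$. The
second has law $\mathcal N(0,Q_{S-t})$ under $\P^b$. The laws
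$\mathcal N(0,Q_r)$ depend continuously on $r\in[0,T]$, so they are tight by
Prokhorov's theorem.

For the third term, set $Jf=\int_0^Te^{rA}Bf(r)\,dr$. This operator is bounded
on $L^1(0,T;H)$. It is compact on $L^2(0,T;H)$, since there $JJ^*=Q_T$. If
$\int_0^T|f|^q\le N$, then $f1_{|f|\le n}$ has $L^2$ norm at most $n\sqrt T$,
and $f1_{|f|>n}$ has $L^1$ norm at most $Nn^{1-q}$. So the set
$\{Jf:\int_0^T|f|^q\le N\}$ is totally bounded. By Markov's inequality the third
term belongs to it with probability at least $1-C/N$. Take $N=2C/\varepsilon$,
and let $K$ be the sum of the three compact sets thus obtained.
\end{proof}

\section{The Kolmogorov equation with a Lipschitz final condition}
\label{sec:lip}

We make the following assumptions on the data of \eqref{hjb}.

\begin{hypothesis}\label{hypB}
The functions $\phi$ and $l$ belong to $C_b(H)$. There are $p\ge2$ and $L>0$
such that $\psi:H\to\R$ satisfies
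\[
|\psi(z)-\psi(z')|\le L(1+|z|^{p-1}+|z'|^{p-1})\,|z-z'|,\qquad z,z'\in H.
\]
\end{hypothesis}

These assumptions are invariant under $(\psi,l)\mapsto(-\psi,-l)$, so the sign
convention in \eqref{hjb} is immaterial.

\begin{definition}\label{def:mild}
A function $v\in C_b([0,T]\times H)$ is a \emph{mild solution} of \eqref{hjb} if
$v(T,\cdot)=\phi$, the function $v(t,\cdot)$ is $B$-differentiable for $t<T$,
and for every $S<T$ the gradient $\DB v$ is bounded on $[0,S]\times H$ and
\begin{equation}\label{local}
v(t,x)=P_{S-t}[v(S,\cdot)](x)
+\int_t^SP_{s-t}\big[\psi(\DB v(s,\cdot))+l\big](x)\,ds,
\qquad t\le S,\ x\in H.
\end{equation}
\end{definition}

The gradient is automatically Borel, being a limit of difference quotients.
Letting $S\uparrow T$ gives
\begin{equation}\label{global}
v(t,x)=P_{T-t}\phi(x)+\int_t^TP_{s-t}\big[\psi(\DB v(s,\cdot))+l\big](x)\,ds,
\end{equation}
with an integral that may be improper at $T$.

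In \cite[Definition 3.1]{M12} a mild solution is a function
$v\in C_b([0,T]\times H)$ that satisfies \eqref{global} with a Lebesgue
integral, such that $\DB v$ is weakly continuous and $(T-t)^\alpha\DB v$ is
bounded for some $\alpha<1$. Such a function satisfies \eqref{local}, by
Fubini's theorem and the semigroup law. Uniqueness in our class therefore
implies uniqueness in that one. Conversely, when $p=2$ or $\phi$ is Lipschitz,
we shall check that our solution has all these properties.

\subsection{Globally Lipschitz Hamiltonians}

We begin with the usual fixed point argument, as in \cite{M05}.

\begin{proposition}\label{prop:fix}
Let $\phi,l\in C_b(H)$ and let $\psi$ be globally Lipschitz. Then \eqref{hjb}
has a mild solution $v$ such that $\DB v:[0,T)\times H\to H$ is continuous.
\end{proposition}

\begin{proof}
For $\lambda>0$, let $\mathcal Z$ be the Banach space of continuous maps
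$z:[0,T)\times H\to H$ with
\[
\|z\|_\lambda=\sup_{t,x}\,(T-t)^{1/2}e^{-\lambda(T-t)}|z(t,x)|<\infty.
\]
Let $v_z$ be the right side of \eqref{global} with $z$ in place of $\DB v$.
Then $v_z\in C_b([0,T]\times H)$, and $\Gamma z:=\DB v_z$ belongs to
$\mathcal Z$. Indeed, the bound follows from Lemma \ref{lem:lin}(i). Continuity
follows from the last expression in \eqref{bismut} and the mean square
continuity of $X$, by dominated convergence after the substitution
$s=t+\sigma(T-t)$. Since $e^{-\lambda r}\le(\lambda r)^{-1/4}$,
\[
\frac{\|\Gamma z-\Gamma z'\|_\lambda}{\|z-z'\|_\lambda}
\le M\Lip(\psi)\sup_{\theta\le T}\sqrt\theta\int_0^\theta
\frac{e^{-\lambda r}\,dr}{\sqrt{r(\theta-r)}}
\le cM\Lip(\psi)\Big(\frac T\lambda\Big)^{1/4},
\]
where $c$ is a numerical constant. So $\Gamma$ is a contraction for large
$\lambda$. For its fixed point $z$, the function $v_z$ satisfies \eqref{global}
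with an absolutely convergent integral, and hence satisfies \eqref{local}.
\end{proof}

\subsection{Representation along the forward process}

The following link with BSDEs is well known, see \cite{FT}. We need only its
easy direction.

\begin{lemma}\label{lem:ito}
Assume Hypothesis \ref{hypB} and let $v$ be a mild solution. Set $X=X^{t,x}$,
$Y_s=v(s,X_s)$ and $Z_s=\DB v(s,X_s)$. For every $S\in[t,T)$, almost surely,
\begin{equation}\label{ito}
Y_S=v(t,x)-\int_t^S\big[\psi(Z_s)+l(X_s)\big]ds+\int_t^S\ip{Z_s}{dW_s}.
\end{equation}
\end{lemma}

\begin{proof}
We may take $t=0$. The function $F=\psi(\DB v)+l$ is bounded on $[0,S]\times H$.
Apply Lemma \ref{lem:lin}(ii) to $v(S,X_S)$ and to each $F(s,X_s)$, and integrate
in $s$. The stochastic integrals have $L^2$ norms bounded uniformly in $s$, so
the stochastic Fubini theorem applies. With \eqref{local} it gives
\begin{multline*}
Y_S+\int_0^SF(s,X_s)\,ds\\
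=v(0,x)+\int_0^S\Big\langle\DB P_{S-r}[v(S,\cdot)](X_r)
+\int_r^S\DB P_{s-r}[F(s,\cdot)](X_r)\,ds,\ dW_r\Big\rangle .
\end{multline*}
The integrand equals $Z_r$, as one sees by differentiating \eqref{local}. Lemma
\ref{lem:lin}(i) justifies differentiation under the integral.
\end{proof}

\subsection{The a priori estimate and global existence}

\begin{proposition}\label{prop:grad}
Let $\phi,l\in C_b(H)$ and let $\psi$ be globally Lipschitz. Every mild solution
satisfies
\begin{equation}\label{est1}
|\DB v(t,x)|\le2M\|\phi\|_\infty(T-t)^{-1/2}+4M\|l\|_\infty(T-t)^{1/2}.
\end{equation}
If $\phi$ is Lipschitz, then also
\begin{equation}\label{est2}
|\DB v(t,x)|\le M\|B\|\Lip(\phi)+4M\|l\|_\infty(T-t)^{1/2}.
\end{equation}
\end{proposition}

\begin{proof}
By time homogeneity we may take $t=0$. Fix $x\in H$ and $h\ne0$, and set
\[
a=M|h|,\qquad k_s=\frac{e^{sA}h}{2a},\qquad\Sigma_s=(I-k_s\otimes k_s)^{1/2}.
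\]
Since $|k_s|\le1/2$, the selfadjoint operator $\Sigma_s$ is invertible, with
$\|\Sigma_s^{-1}\|\le2$.

\emph{The coupling.} Let $\beta$ be a real Brownian motion independent of $W$,
and use the filtration generated by both. Let $\tau$ be the first time $\beta$
hits $-a$. Define
\[
\beta^1_s=\beta_s,\qquad\beta^2_s=\beta_s-2\beta_{s\wedge\tau},\qquad
dW^i_s=\Sigma_s\,dW_s+k_s\,d\beta^i_s\quad(i=1,2).
\]
Each $\beta^i$ is a Brownian motion independent of $W$, and
$\Sigma_s^2+k_s\otimes k_s=I$. So each $W^i$ is a cylindrical Wiener process.
Let $X^1$ and $X^2$ be the Ornstein-Uhlenbeck processes driven by $W^1$ and
$W^2$, started at $x+Bh$ and $x$ respectively. By commutation,
$e^{(s-r)A}Bk_r=e^{sA}Bh/(2a)$, and therefore
\begin{equation}\label{diff}
X^1_s-X^2_s=\Big(1+\frac{\beta_{s\wedge\tau}}a\Big)e^{sA}Bh .
\end{equation}
In particular $X^1_s=X^2_s$ on $\{\tau\le s\}$.

\emph{The change of measure.} Let $Y^i,Z^i$ be the processes of Lemma
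\ref{lem:ito} along $X^i$. Set $D=Z^1-Z^2$ and
\[
b_s=\frac{\psi(Z^1_s)-\psi(Z^2_s)}{|D_s|^2}\,\Sigma_s^{-1}D_s,
\]
with $b_s=0$ when $D_s=0$. Then $|b_s|\le2\Lip(\psi)$ and
$\ip{\Sigma_sD_s}{b_s}=\psi(Z^1_s)-\psi(Z^2_s)$. Subtracting the two equations
\eqref{ito}, we obtain on $[0,T)$
\[
d(Y^1_s-Y^2_s)=-\big[l(X^1_s)-l(X^2_s)\big]ds+\ip{\Sigma_sD_s}{dW^b_s}
+\ip{Z^1_s}{k_s}\,d\beta^1_s-\ip{Z^2_s}{k_s}\,d\beta^2_s .
\]
The density of $\P^b$ is the stochastic exponential of an integral against $W$,
so it has zero covariation with $\beta$. Thus $\beta$ remains a Brownian motion
under $\P^b$. The last three terms are then $\P^b$-martingales on $[0,S]$ for
every $S<T$. Take expectations and let $S\uparrow T$. Since $v$ is bounded and
continuous and $X^i_S\to X^i_T$ in probability, we get
\begin{equation}\label{rep}
v(0,x+Bh)-v(0,x)=\E^b\big[\phi(X^1_T)-\phi(X^2_T)\big]
+\int_0^T\E^b\big[l(X^1_s)-l(X^2_s)\big]ds .
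\end{equation}

\emph{Conclusion.} By the reflection principle,
$\P^b(\tau>s)=\P(|\beta_s|<a)\le a/\sqrt s$. So the two terms in \eqref{rep} are
bounded in absolute value by $2a\|\phi\|_\infty/\sqrt T$ and
$4a\|l\|_\infty\sqrt T$. As $a=M|h|$, this proves \eqref{est1}. The factor
$1+\beta_{s\wedge\tau}/a$ in \eqref{diff} is a nonnegative $\P^b$-martingale with
mean one. Hence $\E^b|X^1_T-X^2_T|\le M\|B\|\,|h|$, which gives \eqref{est2}.
\end{proof}

Let $\pi_N$ be the nearest point projection onto the closed ball of radius $N$
in $H$, and set $\psi_N=\psi\circ\pi_N$. Under Hypothesis \ref{hypB}, the
function $\psi_N$ is globally Lipschitz and satisfies the same hypothesis with
the same $L$ and $p$.

\begin{theorem}\label{thm:lip}
Assume Hypotheses \ref{hypA} and \ref{hypB}, and let $\phi$ be Lipschitz. Then
\eqref{hjb} has a mild solution whose gradient $\DB v$ is continuous on
$[0,T)\times H$ and satisfies \eqref{est1} and \eqref{est2}.
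\end{theorem}

\begin{proof}
Take $N\ge M\|B\|\Lip(\phi)+4M\|l\|_\infty\sqrt T$, and let $v$ be the solution
given by Proposition \ref{prop:fix} for the Hamiltonian $\psi_N$. By Proposition
\ref{prop:grad} it satisfies both estimates. In particular $|\DB v|\le N$, so
$\psi_N(\DB v)=\psi(\DB v)$.
\end{proof}

Uniqueness is part of Theorem \ref{thm:main} below.

\section{The Kolmogorov equation with a continuous final condition}
\label{sec:cont}

We now approximate $\phi$ by Lipschitz functions, as in \cite{DHB,MR13}. In
general the approximation is uniform only on compact sets, so we need a
comparison estimate that is localized on compact sets.

\begin{proposition}\label{prop:comp}
Assume Hypothesis \ref{hypB}. Let $v$ and $w$ be mild solutions with the same
$\psi$ and $l$, and with possibly different final conditions. Suppose that
$\|v-w\|_\infty\le R$, and that
\[
|\DB v(s,x)|^{p-1}\le\gamma(s),\qquad\gamma\in L^q(0,T),\qquad
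1<q\le\frac p{p-1}.
\]
For every $\varepsilon>0$ and every compact $K_0\subset H$ there is a compact
$K\subset H$ such that
\[
\sup_{[0,T]\times K_0}|v-w|\le\varepsilon+\sup_K|v(T,\cdot)-w(T,\cdot)|.
\]
The set $K$ depends on $v$ and $w$ only through $R$, $q$ and $\|\gamma\|_{L^q}$.
\end{proposition}

\begin{proof}
Let $u=w-v$. Fix $x\in K_0$ and $t<S<T$, and choose $\eta=\pm1$ so that
$\eta u(t,x)=|u(t,x)|$. Along $X=X^{t,x}$, set $Z_s=\DB v(s,X_s)$ and
$D_s=\DB u(s,X_s)$. With $c=L(1+2^{p-1})$ we have
\[
|\psi(Z_s+D_s)-\psi(Z_s)|\le c\,(1+|Z_s|^{p-1}+|D_s|^{p-1})\,|D_s|.
\]
Define
\[
b_s=\eta\,(c+1)\,(1+|Z_s|^{p-1}+|D_s|^{p-1})\,\frac{D_s}{|D_s|}
\]
if $s\in[t,S]$ and $D_s\ne0$, and $b_s=0$ otherwise. This process is bounded
because $S<T$. By Lemma \ref{lem:ito}, the drift of $\eta u(s,X_s)$ under $\P^b$
is
\[
\eta\ip{b_s}{D_s}-\eta\big[\psi(Z_s+D_s)-\psi(Z_s)\big]\ge|D_s|^p .
\]
Consequently
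\begin{equation}\label{sub}
|u(t,x)|+\E^b\int_t^S|D_s|^pds\le\E^b|u(S,X_S)|\le R .
\end{equation}
Since $(p-1)q\le p$, we have $|b_s|^q\le c'(1+\gamma(s)^q+|D_s|^p)$, where $c'$
depends only on $L$, $p$ and $q$. So \eqref{sub} gives
\[
\E^b\int_t^S|b_s|^qds\le c'\big(T+\|\gamma\|_{L^q}^q+R\big).
\]
By Lemma \ref{lem:tight} there is a compact set $K\supset K_0$, independent of
$t$, $x$ and $S$, such that $R\,\P^b(X_S\notin K)\le\varepsilon$. Using
\eqref{sub} again,
\[
|u(t,x)|\le\varepsilon+\sup_K|u(S,\cdot)|.
\]
Finally let $S\uparrow T$, and use the uniform continuity of $u$ on
$[0,T]\times K$.
\end{proof}

We can now prove the main result. The case $p=2$ contains Theorem 4.3 of
\cite{M12} and the estimate of Theorem 4.1 there.

\begin{theorem}\label{thm:main}
Assume Hypotheses \ref{hypA} and \ref{hypB}, and suppose that $p<3$ or that
$\phi$ is uniformly continuous. Then \eqref{hjb} has a unique mild solution $v$.
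Its gradient $\DB v$ is continuous on $[0,T)\times H$ and satisfies
\eqref{est1}.

If $p=2$ or $\phi$ is Lipschitz, the integral in \eqref{global} converges
absolutely. In these cases $v$ is also the unique mild solution in the sense of
\cite[Definition 3.1]{M12}, with $\alpha=1/2$ and $\alpha=0$ respectively.
\end{theorem}

\begin{proof}
Set $\phi_n(x)=\inf_{y\in H}\{\phi(y)+n|x-y|\}$. These functions are Lipschitz,
they satisfy $\|\phi_n\|_\infty\le\|\phi\|_\infty$, and they increase to $\phi$.
The convergence is uniform on compact sets by Dini's theorem, and is uniform on
$H$ if $\phi$ is uniformly continuous. Let $v_n$ be the solution given by
Theorem \ref{thm:lip} for the final condition $\phi_n$. Then every $\DB v_n$ is
bounded by the right side of \eqref{est1}.

\emph{Step 1: convergence and uniqueness.} Let $\mathcal S_n$ be the set of all
mild solutions whose final condition lies between $\phi_n$ and $\phi$. We claim
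that for every compact $K_0$,
\begin{equation}\label{conv}
\lim_{n\to\infty}\ \sup_{w\in\mathcal S_n}\ \sup_{[0,T]\times K_0}|w-v_n|=0 .
\end{equation}
For fixed $n$ the gradient of $v_n$ is bounded, so Proposition \ref{prop:comp}
applies to $v_n$ and $w\in\mathcal S_n$ with constant $\gamma$. As $\varepsilon$
and the compact set are arbitrary, it gives
\begin{equation}\label{unif}
\|w-v_n\|_\infty\le\|\phi-\phi_n\|_\infty\le2\|\phi\|_\infty .
\end{equation}
This proves \eqref{conv} if $\phi$ is uniformly continuous. If $p<3$, apply the
proposition again, with $R=2\|\phi\|_\infty$ and with
$\gamma(s)=C(T-s)^{-(p-1)/2}$ taken from \eqref{est1}. This function belongs to
$L^q$ for $q>1$ close to $1$. Now $K$ is independent of $n$ and $w$, and
\[
\sup_{[0,T]\times K_0}|w-v_n|\le\varepsilon+\sup_K(\phi-\phi_n).
\]
So \eqref{conv} holds in this case too.

Since $v_m\in\mathcal S_n$ for $m\ge n$, the sequence $v_n$ converges uniformly
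on compact sets, and it is uniformly bounded by \eqref{unif}. Its limit $v$
belongs to $C_b([0,T]\times H)$, and $v(T,\cdot)=\phi$. Any mild solution with
final condition $\phi$ lies in every $\mathcal S_n$, and therefore equals $v$.

\emph{Step 2: the limit is a solution.} Fix $0<S<T$, and let $N$ bound the right
side of \eqref{est1} on $[0,S]$. On this interval each $v_n$ is a mild solution
for the Hamiltonian $\psi_N$, with final condition $v_n(S,\cdot)$. Proposition
\ref{prop:fix} provides a mild solution $w$ on $[0,S]$ for $\psi_N$, with final
condition $v(S,\cdot)$. Proposition \ref{prop:comp} on $[0,S]$, with
$\gamma=N^{p-1}$ and $R=\sup_n\|v_n-w\|_\infty$, shows that $v_n\to w$. Hence
$v=w$ on $[0,S]\times H$, and $\DB v$ exists and is continuous on
$[0,S)\times H$.

The bound \eqref{est1} passes from $v_n$ to $v$, since it is equivalent to a
bound on the difference quotients in the directions $Bh$. In particular
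$\psi_N(\DB v)=\psi(\DB v)$ on $[0,S)\times H$. As $S$ is arbitrary, $v$ is a
mild solution of \eqref{hjb}.

\emph{Step 3: absolute convergence.} If $\phi$ is Lipschitz, then $v$ is the
solution of Theorem \ref{thm:lip}, and $\DB v$ is bounded. If $p=2$, choose
$\kappa$ such that $|\psi(z)|+\|l\|_\infty\le\kappa(1+|z|^2)$, and set
$\lambda=2\kappa+2$. By \eqref{ito} and It\^o's formula, for $t<S<T$,
\[
\E e^{\lambda Y_S}-e^{\lambda v(t,x)}
\ge\lambda\,\E\int_t^Se^{\lambda Y_s}\big(|Z_s|^2-\kappa\big)\,ds .
\]
Since $|Y_s|\le\|v\|_\infty$, this bounds $\E\int_t^S|Z_s|^2ds$ independently of
$S$. Therefore
\[
\int_t^TP_{s-t}\big[\,|\psi(\DB v(s,\cdot))+l|\,\big](x)\,ds
\le\kappa\,\E\int_t^T(1+|Z_s|^2)\,ds<\infty .
\]
The last assertion of the theorem now follows from the discussion after
Definition \ref{def:mild}.
\end{proof}

\section{An example: the heat equation}\label{sec:heat}

We check the hypotheses for the model that motivates \cite{M12}. Let
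$\mathcal O$ be a bounded interval and $H=L^2(\mathcal O)$. Let $A$ be the
Dirichlet Laplacian, with orthonormal eigenfunctions $e_k$ and eigenvalues
$-\mu_k$. Suppose that $Qe_k=\lambda_ke_k$ for a bounded sequence
$\lambda_k\ge0$. This includes space-time white noise as well as degenerate
noise. The operators commute, and
$\operatorname{Tr}Q_T\le\sum_k\lambda_k/(2\mu_k)<\infty$, so Hypothesis
\ref{hypA} holds.

For $\bar\phi,\bar l\in C_b(\R)$ and $p\ge2$, set
\[
\phi(x)=\int_{\mathcal O}\bar\phi(x(\xi))\,d\xi,\qquad
l(x)=\int_{\mathcal O}\bar l(x(\xi))\,d\xi,\qquad
\psi(z)=\inf_{u\in H}\big\{|u|^{p/(p-1)}+\ip zu\big\}.
\]
Then $\psi(z)=-c_p|z|^p$ for a constant $c_p>0$, and Hypothesis \ref{hypB}
holds. Theorem \ref{thm:main} applies for every such $\bar\phi$ when $p<3$. If
$\bar\phi$ is uniformly continuous, then so is $\phi$, and the theorem applies
for every $p\ge2$.

\begin{thebibliography}{99}

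\bibitem{ABM} D. Addona, E. Bandini, F. Masiero, A nonlinear Bismut-Elworthy
formula for HJB equations with quadratic Hamiltonian in Banach spaces,
arXiv:1903.09052.

\bibitem{AC} B. Andrews, J. Clutterbuck, Lipschitz bounds for solutions of
quasilinear parabolic equations in one space variable, J. Differential Equations
246 (2009), 4268--4283.

\bibitem{BC} P. Briand, F. Confortola, BSDEs with stochastic Lipschitz condition
and quadratic PDEs in Hilbert spaces, Stochastic Process. Appl. 118 (2008),
818--838.

\bibitem{Co} G. Conforti, Coupling by reflection for controlled diffusion
processes: turnpike property and large time behavior of Hamilton Jacobi Bellman
equations, arXiv:2206.04009.

\bibitem{DZ} G. Da Prato, J. Zabczyk, Stochastic equations in infinite
dimensions, Cambridge University Press, 1992.

\bibitem{DHB} F. Delbaen, Y. Hu, X. Bao, Backward SDEs with superquadratic
growth, Probab. Theory Related Fields 150 (2011), 145--192.

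\bibitem{FT} M. Fuhrman, G. Tessitore, Nonlinear Kolmogorov equations in
infinite dimensional spaces: the backward stochastic differential equations
approach and applications to optimal control, Ann. Probab. 30 (2002),
1397--1465.

\bibitem{Go} F. Gozzi, Global regular solutions of second order Hamilton-Jacobi
equations in Hilbert spaces with locally Lipschitz nonlinearities, J. Math.
Anal. Appl. 198 (1996), 399--443.

\bibitem{IL} H. Ishii, P.-L. Lions, Viscosity solutions of fully nonlinear
second-order elliptic partial differential equations, J. Differential Equations
83 (1990), 26--78.

\bibitem{Kob} M. Kobylanski, Backward stochastic differential equations and
partial differential equations with quadratic growth, Ann. Probab. 28 (2000),
558--602.

\bibitem{LR} T. Lindvall, L. C. G. Rogers, Coupling of multidimensional
diffusions by reflection, Ann. Probab. 14 (1986), 860--872.

\bibitem{M05} F. Masiero, Semilinear Kolmogorov equations and applications to
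stochastic optimal control, Appl. Math. Optim. 51 (2005), 201--250.

\bibitem{M12} F. Masiero, Hamilton Jacobi Bellman equations in infinite
dimensions with quadratic and superquadratic Hamiltonian, arXiv:1007.1882
(2010). Statement numbers refer to this version.

\bibitem{M15} F. Masiero, A Bismut-Elworthy formula for quadratic BSDEs,
arXiv:1404.2098.

\bibitem{MR13} F. Masiero, A. Richou, A note on the existence of solutions to
Markovian superquadratic BSDEs with an unbounded terminal condition,
arXiv:1206.7030.

\bibitem{MR14} F. Masiero, A. Richou, HJB equations in infinite dimensions with
locally Lipschitz Hamiltonian and unbounded terminal condition, J. Differential
Equations 257 (2014), 1989--2034.

\bibitem{PP} A. Porretta, E. Priola, Global Lipschitz regularizing effects for
linear and nonlinear parabolic equations, arXiv:1111.1748.

\bibitem{PW} E. Priola, F.-Y. Wang, Gradient estimates for diffusion semigroups
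with singular coefficients, J. Funct. Anal. 236 (2006), 244--264.

\bibitem{Ri} A. Richou, Numerical simulation of BSDEs with drivers of quadratic
growth, arXiv:1001.0401.

\bibitem{So} Y. Song, Gradient estimates for nonlinear diffusion semigroups by
coupling methods, arXiv:1407.5426.

\end{thebibliography}
\end{document}
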